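# Second-Order Optimal Multistage Plans for a Regression Threshold: Four Stages Suffice for Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study designs that spend a budget of $n$ observations in $K$ stages to locate the point where a smooth increasing regression function reaches a given level. A plan is judged by its deficiency, the number of observations it loses against an oracle for whom the function is a straight line of known slope. We find the exact order of the minimax deficiency under normal errors. For confidence intervals that are uniformly valid over a Hölder class of index $s\ge2$, every plan, even a fully sequential one, loses at least order $n^{s/(2s-1)}$ observations. Four stages attain this order and three do not. For point estimation with $s\ge 3$, the loss is of order $n^{\gamma_K}$ for every fixed $K\ge2$, where $2/\gamma_K=1+2s/(2s+1)+(K-1)(s-1)/s$. Thus each further stage helps a point estimate, while a fifth stage does not improve the order for an interval. The optimal four-stage plan first narrows its sampling range and then widens it in a small last stage.

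## 1. Introduction

Many experiments look for the input at which a mean response meets a standard. An operator may want the load at which the average delay of a queueing system reaches a contractual limit. Each observation is then an expensive simulation run. Runs can be made in parallel, but each round of redesign takes time. The operator has to decide how many rounds to use and how to divide the runs among them.

The usual model is $Y=m(X)+\epsilon$, with $m$ increasing and $X$ chosen by the experimenter. The target is $d_0=m^{-1}(\theta_0)$. Tang, Banerjee and Michailidis (2011) followed an isotonic fit with a local linear fit and obtained the rate $\sqrt n$ in two stages. Their variance exceeds the efficient one by the factor $1/(1-p)$, where $p$ is the share of the first stage.

Tang, Banerjee, Michailidis and Mankad (2013) found that the resulting intervals can undercover badly when $m$ is strongly curved, and that Wald intervals suffer from poor estimates of $m'(d_0)$. They proposed isotonic regression at both stages, with $p=1/4$ and likelihood ratio intervals that need no derivative estimate. The price is a rate slower than $\sqrt n$, however many stages are used. Mallik, Banerjee and Michailidis (2014) give a general limit theory for such procedures.

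This work raises three questions. What is the unavoidable cost of unknown slope and curvature? How much of it can more stages remove? How should the budget be divided? First-order asymptotics cannot answer them, because for smooth $m$ two stages can already be efficient. We therefore count lost observations, following Hodges and Lehmann (1970). For functions with three bounded derivatives, our results give the following minimax orders.

| Stages | 2 | 3 | 4 | 5 | any fixed $K\ge4$ |
|---|---|---|---|---|---|
| Point estimate | $n^{42/53}$ | $n^{42/67}$ | $n^{14/27}$ | $n^{42/95}$ | $n^{42/(14K+25)}$ |
| Confidence interval | $n^{42/53}$ | $n^{42/67}$ | $n^{3/5}$ | $n^{3/5}$ | $n^{3/5}$ |

The order $n^{3/5}$ persists under fully sequential sampling. The lower bound covers every way of forming an interval, including likelihood ratio inversion and the bootstrap.

The sequential version of the problem goes back to Robbins and Monro (1951). First-order efficient schemes are due to Venter (1967), Lai and Robbins (1979) and Polyak and Juditsky (1992), among others. Yu, Banerjee and Ritov (2025) give an efficient estimator based on bisection, and finite-sample confidence sequences whose length is optimal up to logarithmic factors.

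Bounds on the second term of the risk are known for particular algorithms, in multivariate settings with more general noise. The bound of Gadat and Panloup (2017) for averaged iterates corresponds to a loss of $O(n^{3/4})$ observations. The ROOT-SGD method of Li et al. (2020) reaches $O(n^{1/2})$ (see also arXiv:2407.10955), but it evaluates two design points with the same noise, which our model does not permit.

First-order rates for batched designs in related problems appear in Belitser, Ghosal and van Zanten (2012) and Duchi, Ruan and Yun (2018). Second-order minimax theory without adaptive design was developed by Levit (1980) and, for semiparametric models, by Dalalyan, Golubev and Tsybakov (2006), among others.

Section 2 describes our procedure and its properties. Section 3 gives the matching lower bounds and the main theorems. Section 4 applies them to budget allocation, and Section 5 concludes. All proofs are in the Appendix.

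## 2. Multistage Adaptive Procedures

### 2.1 An Overview of the Model and the Criteria

We observe $Y_i=m(X_i)+\epsilon_i$ for $i=1,\dots,n$, where $X_i\in[0,1]$ and the errors are independent $N(0,\sigma^2)$. Subtracting $\theta_0$ from the responses, we take $\theta_0=0$.

Fix a real $s\ge2$ and constants $0<b<B$ and $L>0$. Put $l=\lceil s\rceil-1$. The class $\mathcal M$ consists of the functions satisfying the following assumption.

**Assumption A.** The root $d_0$ of $m$ lies in $[1/4,3/4]$, and $b\le m'\le B$. Moreover $|m^{(j)}|\le L$ for $2\le j\le l$, and $|m^{(l)}(x)-m^{(l)}(y)|\le L|x-y|^{s-l}$.

A *$K$-stage plan* takes its $n$ observations in at most $K$ groups. The size and design points of each group may depend on earlier groups and on external randomization. Fully sequential plans are the case $K=n$. Estimators and intervals are taken to lie in $[0,1]$.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. If $m$ were a line of known slope, the standard estimator would have variance $\sigma^2/\{n\,m'(d_0)^2\}$, and the standard interval would have length $2z\sigma/\{\sqrt n\,m'(d_0)\}$. We define the deficiencies of an estimator $\hat d$ and an interval $I$ as

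$$
\sup_{m\in\mathcal M} n\left\{\frac{n\,m'(d_0)^2E_m(\hat d-d_0)^2}{\sigma^2}-1\right\},
\qquad
\sup_{m\in\mathcal M} n\left\{\Big(\frac{\sqrt n\,m'(d_0)E_m|I|}{2z\sigma}\Big)^2-1\right\}.
$$

A deficiency $D=o(n)$ means that the oracle would do as well with about $n-D$ observations.

An interval is *honest* if $P_m(d_0\in I)\ge1-\alpha$ for all $m\in\mathcal M$. Let $\mathcal D_K^{\rm pt}(n)$ be the infimum of the first deficiency over all $K$-stage plans and estimators. Let $\mathcal D_K^{\rm ci}(n)$ be the infimum of the second over all $K$-stage plans and honest intervals. The relevant exponents are

$$
\gamma_K=2\left\{1+\frac{2s}{2s+1}+(K-1)\frac{s-1}{s}\right\}^{-1},\qquad \gamma_*=\frac{s}{2s-1}.
$$

They satisfy $1>\gamma_2>\gamma_3>\gamma_*>\gamma_4$ and $\gamma_*>1/2$.

### 2.2 The Adaptive Procedure

For a target deficiency $D$, define

$$
\eta=D/n,\qquad J=D^{2s/(2s+1)},\qquad h=D^{-1/(2s)},\qquad \lambda=Dh^2=D^{(s-1)/s}. \tag{2.1}
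$$

The procedure takes $D=\lceil n^\gamma\rceil$ for a fixed $\gamma\in(0,\gamma_2]$. It uses two pilot samples of size $O(D)$ and divides the remaining observations into batches.

1. **Location pilot (stage one).** Let $G=\lceil D/J\rceil$. Take $\lceil J\rceil$ observations at each point $j/G$, $0\le j\le G$. Let $t^*$ be the first grid point with a positive average. Interpolate the averages at $t^*+j/G$, $0\le j\le l$, by a polynomial of degree at most $l$. Minimize its absolute value over $[t^*\pm2/G]$ and project the minimizer onto $[1/4,3/4]$. Call the result $\tilde d$, and set $\tilde d=1/2$ if the construction is undefined.

2. **Shape pilot (stage two).** Take $D$ observations at each point $\tilde d+jh$, $0\le j\le l$. Choose a *working curve* $\hat m\in\mathcal M$ whose largest discrepancy from these $l+1$ averages is within $D^{-1/2}$ of the smallest possible. The *level* of a point $x$ is $\hat m(x)$. Sampling at level $\mu$ means sampling at $\hat m^{-1}(\mu)$, where $\hat m^{-1}$ is extended by $0$ and $1$ outside the range of $\hat m$.

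3. **Schedule.** Let $N=n-O(D)$ be the remaining budget, rounded down to a multiple of three. Put
$$\tau_k=\max\{\lambda^{-k}/J,\ D/n^2\},$$
and let $r\ge1$ be the first index with $\tau_r=D/n^2$. Set $N_0=0$ and $N_r=N$. For $0<k<r$, let $N_k$ be $(1/N+\tau_k)^{-1}$, rounded down to a multiple of three. Batch $k$ has size $n_k=N_k-N_{k-1}$ and spacing $\omega_k=(\lambda/n_k)^{1/2}$.

4. **First batch (also at stage two).** Divide it equally among $\tilde d$ and $\tilde d\pm\omega_1$. Once $\hat m$ is available, let $\mu_1=\hat\mu_0$ be the average level of these three points.

5. **Later batches (batch $k$ at stage $k+1$).** After batch $k$, let $\bar Y_k$ be the mean response in batches $1,\dots,k$, and put
$$
\hat\mu_k=\hat\mu_{k-1}-\bar Y_k .
$$
If $k<r$, divide batch $k+1$ equally among the levels $\mu_{k+1}$ and $\mu_{k+1}\pm\omega_{k+1}$, where
$$
\mu_{k+1}=\hat\mu_k+\frac{N_k}{n_{k+1}}(\hat\mu_k-\hat\mu_{k-1}). \tag{2.2}
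$$

6. **Output.** The estimate is $\hat d=\hat m^{-1}(\hat\mu_r)$. For the interval, pass a parabola through the three pairs (level, mean response) of a largest batch. Let $\hat\beta$ be its slope at $\hat\mu_r$, truncated to $[1/2,2]$. With a constant $A$, report
$$
I=\hat m^{-1}\left(\Big[\hat\mu_r\pm\frac{(z+A\eta)\sigma}{\hat\beta\sqrt N}\Big]\right). \tag{2.3}
$$

The plan has $r+1$ stages. Since $\lambda^{K-1}JD=D^{2/\gamma_K}$, it has at most $K$ stages whenever $\gamma\ge\gamma_K$.

**Remark 2.1.** Rule (2.2) makes the average level of batches $1,\dots,k+1$ equal to $\hat\mu_k$. Each batch overshoots the current estimate so as to recentre the whole design. Updating through the averages of both design points and responses is an idea of Bather (1989); see Schwabe (1994).

### 2.3 Asymptotic Properties of the Estimator and the Interval

**Proposition 1.** *Suppose that $s\ge3$, or that $s\ge2$ and $\gamma\ge\gamma_*$. Then the deficiency of $\hat d$ is at most a constant times $n^\gamma$.*

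**Proposition 2.** *Suppose that $s\ge2$ and $\gamma\ge\gamma_*$. There is a constant $A$ such that, for all large $n$, the interval (2.3) is honest and its deficiency is at most a constant times $n^\gamma$.*

**Remark 2.2.** The exponents have a simple explanation. The location pilot has squared error $1/J$. The shape pilot gives the slope with squared error $1/\lambda$, so each batch divides the squared distance to the oracle's estimate by $\lambda$. That distance must fall to $D/n^2$, which requires $\lambda^{K-1}JD\ge n^2$. An interval must also have the right length. This requires a slope estimate with variance at most $D/n$, hence $D\lambda\ge n$.

### 2.4 Implementation Issues

The design and the point estimate use $s,b,B,L$, but not $\sigma$. The working curve can be chosen measurably from a countable dense subset of $\mathcal M$.

If $\sigma$ is only known to lie in a compact subset of $(0,\infty)$, replace it in (2.3) by the pooled estimate from the replicates within the batches. This estimate is independent of the group means and has error of order $n^{-1/2}\le\eta$. The remainder in the proof of Proposition 2 absorbs it.

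The procedure estimates the slope twice. The slope of $\hat m$ has bias of order $\lambda^{-1/2}$, which is adequate for steering the design but can be too large for setting the length. The estimate $\hat\beta$ has bias $O(\eta)$, and its observations also contribute fully to $\hat d$.

## 3. Performance Limits of Adaptive Procedures

Both requirements in Remark 2.2 are necessary for every plan.

**Proposition 3.** *Let $s\ge2$. Along a sequence $n\to\infty$, consider plans with estimators, or with honest intervals, whose deficiency is at most $D$. Assume $n^\varepsilon\le D=o(n)$ for some $\varepsilon>0$, and in the case of intervals assume $D\ge\sqrt n$. Define $J$ and $\lambda$ by (2.1).*

*(i) For intervals, $n=O(D\lambda)$, whatever the number of stages.*

*(ii) For estimators or intervals based on a fixed number $K\ge 2$ of stages, $n^2=O(\lambda^{K-1}JD)$. If the stage sizes are nonrandom, the first is $O(D)$ and the last is $O(D\lambda)$.*

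Combining the three propositions gives the main results.

**Theorem 1 (confidence intervals).** *For every $s\ge2$ and $\alpha\in(0,1)$,*

$$
\mathcal D^{\rm ci}_2(n)\asymp n^{\gamma_2},\qquad \mathcal D^{\rm ci}_3(n)\asymp n^{\gamma_3},\qquad
\mathcal D^{\rm ci}_K(n)\asymp n^{s/(2s-1)}\quad\text{uniformly in }4\le K\le n.
$$

*Thus four stages are necessary and sufficient to match the order of the best fully sequential deficiency.*

**Theorem 2 (point estimation).** *For every $s\ge3$ and every fixed $K\ge2$,*

$$\mathcal D^{\rm pt}_K(n)\asymp n^{\gamma_K}.$$

*For $2\le s<3$, the lower bound holds for every fixed $K\ge 2$, and it is attained for $K=2,3$.*

For a function with a Lipschitz derivative ($s=2$), the three orders in Theorem 1 are $n^{20/23}$, $n^{5/7}$ and $n^{2/3}$.

**Remark 3.1.** An efficient honest interval cannot avoid estimating the derivative. Lemma 5 shows that, under the prior used for the lower bound, $2z\sigma/(\sqrt n|I|)$ estimates $m'(d_0)$ to within $O_P(\sqrt{D/n})$. Such accuracy needs a widely spread design, and spread exposes the centre of the interval to the unknown curvature. A point estimate escapes this conflict, because recentring the design makes it insensitive to the slope.

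## 4. An Application to Budget Allocation

Take $s=3$, which corresponds to the smoothness assumed by Tang, Banerjee and Michailidis (2011). The optimal interval plan has $\gamma=3/5$. Its stages have the following orders.

| Stage | Observations | Spread of the design points |
|---|---|---|
| 1 | $n^{3/5}$ | the whole domain |
| 2 | $n^{32/35}$, plus $n^{3/5}$ for the shape pilot | $n^{-9/35}$, and $n^{-1/10}$ for the pilot |
| 3 | $n(1-o(1))$ | $n^{-3/10}$ |
| 4 | $n^{24/35}$ | $n^{-1/7}$ |

Almost the whole budget goes to stage three. The fourth stage moves the centre of the accumulated design to the estimate that stage three produced. Proposition 3(ii) shows that small first and last stages cannot in general be avoided.

**Corollary.** *Fix $K\ge2$ and $p>0$, and consider $K$-stage plans with nonrandom stage sizes. If the first stage takes at least $pn$ observations, every estimator and every honest interval has deficiency at least a constant times $n$. If the last stage takes at least $pn$ observations, every estimator has deficiency at least a constant times $n^{\gamma_*}$.*

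In particular, for $s\ge3$ and $K\ge4$, a plan that keeps a fixed share of the budget for its last stage cannot be optimal for point estimation.

## 5. Discussion and Concluding Remarks

The value of extra stages depends on what is to be reported. For a point estimate with $s\ge3$, the exponent of the loss decreases like $1/K$. For an honest interval it stops decreasing at four stages, and the loss exceeds $\sqrt n$ at every finite smoothness.

The results have limits. They assume normal errors and a known smoothness class. They give orders without constants, and we report no simulations, so they do not show at what budget a fourth stage starts to pay. Honesty is over $\mathcal M$, and the isotonic intervals of Tang et al. (2013) remain natural when no smoothness bound is credible. We have not treated $s<2$, or determined the order for point estimation when $2\le s<3$ and $K\ge4$.

## Appendix A. Proofs

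We rescale so that $\sigma=1$, write $d=d_0$, and take $n$ large. The constants $c,C>0$ do not depend on $n$ or $m$. From (2.1),

$$
J\le D\le\lambda J,\qquad J^{-1/2}=o(h),\qquad h^{s-1}=\lambda^{-1/2},\qquad h^{s-2}\lambda=\sqrt D .
$$

### A.1 The Schedule and the Pilots

Put $\bar s=\min(s,3)$. Under the hypotheses of Proposition 1,

$$
(\lambda/n)^{(\bar s-1)/2}\le\eta . \tag{A.1}
$$

For $s\ge3$ this says $\lambda\le D$. For $2\le s<3$ we have $n\le D\lambda$, so $n^{(3-s)/2}\lambda^{(s-1)/2}\le D^{(3-s)/2}\lambda\le D$, because $(3-s)/2\le1/s$. Note also that $r$ is bounded.

**Lemma 1.** *For $1\le k\le r$, with $k\ge2$ in the third bound,*

$$
\frac{\sqrt D}{N_k}\le C\sqrt{\tau_k},\qquad \tau_{k-1}\le C\omega_k^2,\qquad \Big(\frac{N_{k-1}}{n_k}\Big)^2\tau_{k-2}\le C\omega_k^2,\qquad n^{-1/2}\le\omega_k\le Ch .
$$

*Moreover $\omega_1^2\le CJ^{-1/2}$.*

*Proof.* For $1\le k\le r$ we have $\tau_{k-1}\le\lambda\tau_k$, $D/n^2\le\tau_k\le1/D$ and $1/N_k\asymp1/n+\tau_k$. The first bound follows. The second follows from $n_k\tau_{k-1}\le\lambda N_k\tau_k\le C\lambda$.

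Rounding changes $1/N_k$ by $O(N_k^{-2})=o(\tau_k)$. Hence for $k\ge2$ we have $1/N_{k-1}-1/N_k\asymp\tau_{k-1}$, and so $n_k\ge cN_{k-1}^2\tau_{k-1}$. This gives the third bound. With the first bound it also gives $n_k\ge cD$. Since $n_1\ge cD$ as well, the fourth bound follows.

Finally, $\omega_1^2\le C(\lambda/n+1/J)$. The condition $\gamma\le\gamma_2$ gives $\lambda JD\le Cn^2$, whence $\lambda/n\le CJ^{-1/2}$. ∎

**Lemma 2.** *Every moment of $\sqrt J|\tilde d-d|$ is bounded uniformly in $n$ and $m$.*

*Proof.* Outside an event of probability at most $CG\exp(-cJ/G^2)$, all grid averages are within $b/(2G)$ of their means. This probability decays faster than any power of $n$. Off this event, $|t^*-d|\le2/G$.

By Taylor's theorem and Lagrange interpolation, the fitted polynomial then differs from $m$ on $[t^*\pm2/G]$ by at most $C(G^{-s}+M)$. Here $M$ is the largest absolute mean error at the boundedly many grid points within $(l+2)/G$ of $d$. Comparing the minimizer with $d$ gives $b|\tilde d-d|\le2C(G^{-s}+M)$. Now $G^{-s}\le J^{-1/2}$, and $\sqrt J M$ has bounded moments. ∎

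Let $\bar\epsilon_k$ be the mean error in batches $1,\dots,k$. Put $\bar\epsilon=\bar\epsilon_r$ and $Z=\sqrt N\bar\epsilon\sim N(0,1)$. Let $\Xi$ be one plus the sum of the absolute values of:

- $\sqrt J(\tilde d-d)$;
- $\sqrt D$ times each mean error of the shape pilot;
- $(\bar\epsilon_k-\bar\epsilon)/\sqrt{\tau_k}$, for $1\le k<r$;
- $\sqrt{n_k}$ times the difference between the mean error of each third of batch $k$ and that of the whole batch, for $1\le k\le r$.

All moments of $\Xi$ are bounded. Call a variable *free* if it is a function of the pilot errors and the centred batch errors $\epsilon_i-\bar\epsilon$. Then $\Xi$ is free. By normality, free variables are jointly independent of $Z$.

Write $T=O_*(a)$ for the pathwise bound $|T|\le Ca\{\Xi(1+|Z|)\}^C$. Every variable in the procedure is $O_*(n^C)$. So, in proving a bound $O_*(a)$ with $a\ge n^{-C}$, we may assume that $\Xi(1+|Z|)$ is below an arbitrarily small fixed power of $n$. Quantities of size $O_*(h)$ or $O_*(\sqrt\eta)$ may therefore be treated as small, and the truncations in Steps 2 and 6 as inactive.

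Let $\mu^*=\hat m(d)$. Define $\delta$ and $q$ by

$$
f(u):=m\{\hat m^{-1}(\mu^*+u)\}=(1+\delta)u+q(u),\qquad 1+\delta=\frac{m'(d)}{\hat m'(d)}\in\Big[\frac bB,\frac Bb\Big].
$$

**Lemma 3.** *We have $\delta=O_*(\lambda^{-1/2})$. There is a bounded $\kappa$, determined by the pilots, such that uniformly over $u=O_*(h)$,*

$$
|q'(u)|\le O_*(h^{s-2})|u|,\qquad |q'(u)-\kappa u|\le C|u|^{\bar s-1}.
$$

*Proof.* Put $w=m-\hat m$. Since $m$ competes in Step 2, $w=O_*(h^s)$ at the $l+1$ nodes. The same holds for the Taylor polynomial of $w$ of degree $l$ at $\tilde d$. Interpolation then gives $w^{(j)}(\tilde d)=O_*(h^{s-j})$ for $j\le l$. Hence $w'=O_*(h^{s-1})$ and $w''=O_*(h^{s-2})$ within distance $O_*(h)$ of $d$. For $s=2$, the bound on $w''$ holds almost everywhere by Assumption A.

Now $f'(u)-1=w'(x)/\hat m'(x)$ at $x=\hat m^{-1}(\mu^*+u)$. Evaluating at $u=0$ bounds $\delta$, and differentiating gives the first bound on $q'$. On $|u|\le b/4$ the function $f$ is Hölder of order $\bar s$ with bounded norm. This gives the second bound, with $\kappa=f''(0)$ if $s>2$ and $\kappa=0$ if $s=2$. ∎

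### A.2 Proofs of Propositions 1 and 2

Put $e_k=\hat\mu_k-\mu^*$ and $u_k=\mu_k-\mu^*$. Let $U_i$ be the level of the $i$th batch observation minus $\mu^*$. In batch $k$, the three offsets $U_i-u_k$ are determined by the pilots, sum to zero, and have gaps of order $\omega_k$. By Remark 2.1, $U_1,\dots,U_{N_k}$ have mean $e_{k-1}$. Therefore

$$
e_k=-\delta e_{k-1}-\bar\epsilon_k-R_k/N_k,\qquad R_k=\sum_{i\le N_k}q(U_i). \tag{A.2}
$$

We compare the actual run with an idealized run in which $\bar\epsilon$ is subtracted from every batch error. Its quantities carry a superscript $0$. They are free, and the idealized run has the same $\Xi$ and has $Z=0$. Put

$$
t=-\frac{\bar\epsilon}{1+\delta},\qquad t'=t-\frac{\kappa t^2}{2(1+\delta)}.
$$

Both are $O_*(n^{-1/2})$.

**Lemma 4.** *For $0\le k\le r$, and for $i$ in batch $k$ when $k\ge1$:*

*(a) $e_k-t=O_*(\sqrt{\tau_k})$ and $U_i=O_*(\omega_k)$;*

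*(b) $e_k-e_k^0-t'=O_*(\sqrt{\eta\tau_k})$ and $U_i-U_i^0-t'=O_*(\sqrt\eta\,\omega_k)$.*

*Proof.* (a) By Lemma 1, $e_0=\hat m(\tilde d)-\hat m(d)+O(\omega_1^2)=O_*(J^{-1/2})$. This settles $k=0$.

Assume the claim below $k$. We have $u_1=e_0$, and for $k\ge2$,

$$
u_k=e_{k-1}+(N_{k-1}/n_k)(e_{k-1}-e_{k-2}). \tag{A.3}
$$

Lemma 1 gives $U_i=O_*(\omega_k)=O_*(h)$ in batch $k$. By Lemma 3,
$$R_k=O_*\Big(h^{s-2}\sum_{j\le k}n_j\omega_j^2\Big)=O_*(\sqrt D).$$
From (A.2),

$$
e_k-t=-\delta(e_{k-1}-t)-(\bar\epsilon_k-\bar\epsilon)-R_k/N_k .
$$

Each term on the right is $O_*(\sqrt{\tau_k})$.

(b) Put $y_k=e_k-e_k^0-t'$. Then $y_0=-t'=O_*(\sqrt{\eta\tau_0})$, since $J\le D$.

Assume the claim below $k$. The offsets agree in the two runs, so (A.3) and Lemma 1 give the bound on $U_i-U_i^0-t'$ in batch $k$. The first bound on $q'$ in Lemma 3 yields

$$
\sum_{i\le N_k}|q(U_i)-q(U_i^0+t')|=O_*(h^{s-2}\sqrt\eta\,\lambda)=O_*(\sqrt{\eta D}).
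$$

The second bound yields

$$
\sum_{i\le N_k}\{q(U_i^0+t')-q(U_i^0)\}=\kappa N_k\big(t'e^0_{k-1}+t'^2/2\big)+O_*\Big(n^{-1/2}\sum_{j\le k}n_j\omega_j^{\bar s-1}\Big).
$$

By (A.1), $n_j\omega_j^{\bar s-1}\le n(\lambda/n)^{(\bar s-1)/2}\le D$. So the last term is $O_*(\sqrt{\eta D})$.

Part (a) for the idealized run gives $t'e^0_{k-1}=O_*(\sqrt{\tau_{k-1}/n})=O_*(\sqrt{\eta\tau_k})$. Also $t'^2-t^2=O_*(n^{-3/2})=O_*(\sqrt{\eta\tau_k})$. Using Lemma 1, we obtain

$$
(R_k-R_k^0)/N_k=\kappa t^2/2+O_*(\sqrt{\eta\tau_k}).
$$

Subtract the two versions of (A.2) and use $(1+\delta)t'=-\bar\epsilon-\kappa t^2/2$. This gives $y_k=-\delta y_{k-1}+O_*(\sqrt{\eta\tau_k})$, which completes the induction. ∎

*Proof of Proposition 1.* Since $\tau_r=\eta/n$, Lemma 4 gives

$$
e_r=t'+e_r^0+O_*(\eta/\sqrt n),\qquad V:=\sqrt N(1+\delta)e_r^0=O_*(\sqrt\eta). \tag{A.4}
$$

Expanding $\hat m^{-1}$ at $\mu^*$ gives $m'(d)(\hat d-d)=(1+\delta)e_r+\kappa_1e_r^2+O(|e_r|^{\bar s})$, with $\kappa_1$ bounded and free. Here $e_r^2=t^2+O_*(\sqrt\eta/n)$, and $\sqrt n|e_r|^{\bar s}=O_*(\eta)$ by (A.1). Thus

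$$
\sqrt N\,m'(d)(\hat d-d)=-Z+V+\kappa_2Z^2/\sqrt N+O_*(\eta),
$$

where $V$ and $\kappa_2$ are free and $\kappa_2$ is bounded. Since $EZ=EZ^3=0$, the variable $Z$ is orthogonal to the next two terms. The second moment is therefore $1+O(\eta)$. Finally, $n/N=1+O(\eta)$. ∎

*Proof of Proposition 2.* Now $D\lambda\ge n$, so $1/\lambda\le\eta$ and $n^{-1/2}\le\eta$. Let $k$ be the batch used in Step 6. Then $\omega_k\asymp\sqrt{\lambda/n}$, and its three nodes $U_i$, as well as $e_r$, are $O_*(\omega_k)$.

*The slope.* The parabola is linear in the responses. By Lemma 3 and (A.1), the noiseless responses contribute

$$1+\delta+\kappa e_r+O_*(\omega_k^{\bar s-1})=1+\delta+O_*(\eta)$$

to its slope. The errors contribute $\xi_1+\xi_2(e_r-u_k)/\omega_k$. Here $\xi_1,\xi_2$ are contrasts of the three mean errors, with coefficients $O(1/\omega_k)$ determined by the pilots. They are $O_*(\lambda^{-1/2})=O_*(\sqrt\eta)$.

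By Lemma 4(b), $e_r-u_k=e_r^0-u_k^0+O_*(\sqrt\eta\,\omega_k)$. Hence

$$
\hat\beta=(1+\delta)(1+\nu)+O_*(\eta),\qquad \nu=\frac{\xi_1+\xi_2(e_r^0-u_k^0)/\omega_k}{1+\delta}=O_*(\sqrt\eta). \tag{A.5}
$$

The variable $\nu$ is free. The recursion depends on the batch errors only through the batch totals. Given these totals and the pilots, $\xi_1$ and $\xi_2$ have mean zero. So $E\nu=0$.

*Coverage.* The interval contains $d$ if $\sqrt N\hat\beta|e_r|\le z+A\eta$. By (A.4) and (A.5),

$$\sqrt N\hat\beta e_r=-(1+\nu)Z+V+O_*(\eta).$$

On $|Z|\le z+1$ the remainder is at most $\Lambda=C\eta\Xi^C$, which is free. Coverage therefore holds on the event

$$\{|Z|\le z+1,\ \ |(1+\nu)Z-V|\le z+A\eta-\Lambda\}.$$

Let $\varphi=\Phi'$. Given $(V,\nu,\Xi)$, the probability of this event is at least

$$
1-\alpha+2\varphi(z)(A\eta-z\nu)-C(\Lambda+V^2+\nu^2+A^2\eta^2),
$$

with $C$ independent of $A$. If $|V|,|\nu|,\Lambda$ and $A\eta$ are all below a small constant, this follows from Taylor's formula for $\Phi$. Otherwise the bound is negative once $C$ is large.

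Taking expectations, the coverage is at least $1-\alpha+\{2\varphi(z)A-C\}\eta-CA^2\eta^2$. This exceeds $1-\alpha$ for a large fixed $A$ and all large $n$.

*Length.* The derivative of $\hat m^{-1}$ at $\mu^*+u$ is at most $1/\hat m'(d)+C|u|$. So by (A.5),

$$
m'(d)|I|\le\frac{2(z+A\eta)}{\sqrt N}\cdot\frac{1+\delta+O_*(n^{-1/2})}{\hat\beta}=\frac{2z}{\sqrt n}\{1-\nu+O_*(\eta)\}.
$$

Take expectations and use $E\nu=0$. ∎

### A.3 Proof of Proposition 3

In this subsection $n_k$ and $N_k$ denote the stage sizes and cumulative sizes of an arbitrary plan. They may be random. The plan's randomization is counted as data available from the start.

**The prior.** Fix a smooth function $0\le\chi_0\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $h_1=J/D\ge h$, so that $h_1^s=J^{-1/2}$.

The law of the first-stage design does not depend on $m$. By averaging, there is a point of $[1/3,2/3]$ such that the expected fraction of first-stage points within $2h_1$ of it is $O(h_1)$. Move the origin to this point. Put $\chi(x)=\chi_0(x/h_1)$ and $\psi(x)=x\chi_0(x/h)$. With $\beta_0=(b+B)/2$, consider

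$$
m(x)=\beta_0x+a_0\chi(x)+a_0'\{1-\chi(x)\}+a_1\psi(x)+a_2\psi(x)^2 . \tag{A.6}
$$

Let $\Pi$ be the uniform distribution on the box

$$|a_0|,|a_0'|\le\varepsilon_0J^{-1/2},\qquad |a_1|\le\varepsilon_0h^{s-1},\qquad |a_2|\le\varepsilon_0h^{s-2}.$$

Each nonconstant perturbation of the line has the form $O(\varepsilon_0)w^sF(x/w)$, with $w\in\{h,h_1\}$ and $F$ a fixed smooth function. Choose $\varepsilon_0$ so small that, for large $n$, these functions belong to $\mathcal M$ on the doubled box, even after adding a constant of size at most $b/20$.

The root satisfies $d=O(J^{-1/2})=o(h)$. Put $\beta=m'(d)$ and $a_3=a_0'-a_0$. Then

$$
m=\beta_0(x-\psi)+a_3(1-\chi)+\beta(\psi-d)+a_2(\psi-d)^2 . \tag{A.7}
$$

Here $a_0=-\beta d+a_2d^2$ and $a_1=\beta-\beta_0-2a_2d$, so the change of coordinates has absolute Jacobian $\beta$. Consequently $\Pi$ is at most a constant times the uniform distribution on a box in $(d,a_3,\beta,a_2)$ with sides of orders $J^{-1/2},J^{-1/2},h^{s-1},h^{s-2}$.

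Below, $O_P$ refers to the joint law of the parameter and the data under $\Pi$. For an interval, $\hat d$ denotes its midpoint.

**Lemma 5.** *In both cases of Proposition 3,*

$$\rho:=n\,m(\hat d)+\sum_{i\le n}\epsilon_i=O_P(\sqrt D).$$

*For an interval, also $\sqrt n\,\beta|I|=2z+O_P(\sqrt\eta)$.*

*Proof.* Draw $g$ uniformly from the doubled box and put $m=g+\zeta$, with an independent $\zeta\sim N(0,1/D)$. Since $D^{-1/2}=o(J^{-1/2})$, a constant multiple of this prior dominates $\Pi$. It suffices to prove the claims under the new prior, conditionally on $g$ and uniformly in $g$.

Extend $g$ to $\mathbb R$ by (A.6). Then $b\le g'\le B$, $|g''|\le C$ and $|g'''|\le C/h$. The event $m\notin\mathcal M$ contributes only $O(e^{-cD})$ to risk, length and coverage.

Whatever the design, the posterior of $\zeta$ is $N(\hat\zeta,v)$, where $v=1/(n+D)$ and $\hat\zeta=v(n\zeta+\sum\epsilon_i)$. Put $\bar d=g^{-1}(-\hat\zeta)$ and $\xi=\zeta-\hat\zeta=m(\bar d)$. Then

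$$n\,m(\bar d)+\sum\epsilon_i=Dv\Big(n\zeta+\sum\epsilon_i\Big)=O_P(\sqrt D).$$

For the first claim it is therefore enough to show that $y:=\hat d-\bar d=O_P(\sqrt D/n)$.

*Estimators.* Taylor expansion gives $\beta(\bar d-d)=\xi+\kappa_3\xi^2+O(|\xi|^3/h)$, where $\kappa_3$ is a bounded function of $\hat\zeta$. It also gives $\beta^2(\bar d-d)=g'(\bar d)\xi+O(\xi^2)$. Since $\xi$ is $N(0,v)$ given the data,

$$
E\{\beta^2(\hat d-d)^2\mid\text{data}\}\ge b^2y^2-Cv|y|+v-Cv^2/h\ge\frac{b^2y^2}{2}+\frac1n-\frac{CD}{n^2}.
$$

The deficiency bound now gives $Ey^2\le CD/n^2$.

*Intervals.* Let $\bar\beta=g'(\bar d)+O(\sqrt v)$ be the posterior mean of $\beta$, and put $I'=\bar\beta(I-\bar d)/\sqrt v$. The posterior distribution function of $\bar\beta(d-\bar d)/\sqrt v$ at $x$ is

$$\Phi\big[\{g(\bar d+x\sqrt v/\bar\beta)-g(\bar d)\}/\sqrt v\big].$$

The argument is $x+O\{\sqrt v(|x|+x^2)\}$, and its ratio to $x$ lies in $[b/B,B/b]$. So this function is uniformly within $O(\sqrt v)$ of $\Phi$. Also $\sqrt v\le\eta$, because $D\ge\sqrt n$.

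Honesty gives $E\int_{I'}\varphi\ge1-\alpha-C\eta$. The deficiency bound gives $E|I'|\le2z+C\eta$. Hence

$$
E\int_{I'\triangle[-z,z]}|\varphi-\varphi(z)|=1-\alpha-E\int_{I'}\varphi+\varphi(z)(E|I'|-2z)\le C\eta .
$$

If $I'$ has endpoints $x_-\le x_+$, the integral on the left is at least $c\min\{1,(x_-+z)^2+(x_+-z)^2\}$. Since $\eta\to0$, it follows that $x_\pm=\pm z+O_P(\sqrt\eta)$. This gives $y=O_P(\sqrt{\eta v})=O_P(\sqrt D/n)$. It also gives the claim about the length, because $\beta/\bar\beta=1+O_P(\sqrt v)$. ∎

The next lemma is a version in probability of the van Trees argument (Gill and Levit, 1995).

**Lemma 6.** *Let the regression function be $g+\vartheta u$, where $g,u$ are known and $\vartheta$ is uniform on an interval of length $\ell$. Let $T$ be a statistic based on the first $k$ stages of any plan, and let $\Sigma=\sum_{i\le N_k}u(X_i)^2$. Then, for an absolute constant $C$ and all $x>0$,*

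$$P\{|\vartheta-T|(\ell^{-2}+\Sigma)^{1/2}\le x\}\le Cx.$$

*Proof.* The uniform density is at most a constant times the squared-cosine density $\pi$ on the concentric interval of length $2\ell$. So we may use $\pi$ as the prior. The log likelihood is quadratic in $\vartheta$ with second derivative $-\Sigma$. The posterior density $p$ and its derivative vanish at the endpoints. By Cauchy–Schwarz and integration by parts,

$$
(\sup p)^2\le\Big(\int|p'|\Big)^2\le\int\frac{p'^2}{p}=\Sigma+\int p\,(-\log\pi)''.
$$

The last integral is nonnegative and has expectation $\int\pi(-\log\pi)''=C\ell^{-2}$. Thus $E\{(\ell^{-2}+\Sigma)^{-1/2}\sup p\}\le C$. The posterior probability of the event is at most $2x(\ell^{-2}+\Sigma)^{-1/2}\sup p$. ∎

By conditioning on the other coordinates and using the domination noted after (A.7), we may apply Lemma 6 under $\Pi$ to $a_0$ in (A.6), and to each of $a_3,\beta,a_2$ in (A.7).

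**Step 1: constraints on the design.** We have $\rho=\sum_i\{Y_i-m(X_i)+m(\hat d)\}$. For fixed data, $\rho$ is affine along a direction $u$, with slope $\Gamma_u=\sum_i\{u(\hat d)-u(X_i)\}$. When $\Gamma_u\ne0$, apply Lemma 6 with $T$ equal to the zero of this affine function. Together with Lemma 5, this gives

$$
\Gamma_u^2=O_P\Big(D\Big\{\ell^{-2}+\sum_iu(X_i)^2\Big\}\Big). \tag{A.8}
$$

Lemma 5 also gives $\hat d-d=O_P(n^{-1/2})$. So $\chi(\hat d)=1$ and $\psi(\hat d)=\hat d$ with probability tending to one. We use (A.8) in three directions.

First take $u=1-\chi$. Then $\ell^{-2}\le CD$ and $\sum u(X_i)^2\le|\Gamma_u|$. Hence

$$
\sum_i\{1-\chi(X_i)\}=O_P(D). \tag{A.9}
$$

Next take $u=(\psi-d)^2$, and put $Q=\sum_i\{\psi(X_i)-d\}^2$. Then $\Gamma_u=O_P(1)-Q$, $\ell^{-2}\le CDh^4$ and $\sum u(X_i)^2\le Ch^2Q$. So $Q^2=O_P(\lambda^2+\lambda Q)$, that is,

$$
Q=O_P(\lambda). \tag{A.10}
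$$

Finally take $u=\psi-d$. Then $\ell^{-2}\le C\lambda$ and $\sum u(X_i)^2=Q$, so $\Gamma_u=O_P(\sqrt{D\lambda})$. Since $n\,m(\hat d)=n\beta(\hat d-d)+O_P(1)$,

$$
S:=\sum_{i\le n}\big[\beta\{\psi(X_i)-d\}+\epsilon_i\big]=\rho-\beta\Gamma_u+O_P(1)=O_P(\sqrt{D\lambda}). \tag{A.11}
$$

Nothing so far has restricted the number of stages.

**Step 2: proof of (i).** By Lemma 5, $T=2z/(\sqrt n|I|)$ satisfies $T-\beta=O_P(\sqrt\eta)$. Lemma 6 for $\beta$, together with (A.10), gives $(T-\beta)^{-2}=O_P(\lambda)$. Hence $1=O(\eta\lambda)$, which is (i).

**Step 3: the early stages.** Now fix $K$, and put

$$M_k=J+\sum_{i\le N_k}\chi(X_i)^2,\qquad t_k=N_k^{-1}\sum_{i\le N_k}\psi(X_i).$$

By the choice of origin, a fraction $O_P(h_1)=o_P(1)$ of the first stage lies in the support of $\chi$. So (A.9) gives $n_1=O_P(D)$, and then $M_1=O_P(J)$.

For $k\ge2$, the centre $t_k$ is known after stage $k-1$. Apply Lemma 6 to $a_0=-(\beta_0+a_1)d-a_2d^2$, with $T$ the same expression evaluated at $t_k$. Since $|a_0-T|\le C|d-t_k|$,

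$$
(t_k-d)^{-2}=O_P(M_{k-1}). \tag{A.12}
$$

Because $N_k(t_k-d)^2\le Q$, we get $M_k\le J+N_k=O_P(\lambda M_{k-1})$. Therefore

$$
M_k=O_P(\lambda^{k-1}J). \tag{A.13}
$$

**Step 4: the late stages.** Put $H_k=n-N_k+D$. Let
$$S_k=\beta N_k(t_k-d)+\sum_{i\le N_k}\epsilon_i$$
be the partial sum of (A.11). By Cauchy–Schwarz,
$$|S-S_k|\le B\sqrt{(n-N_k)Q}+O_P(\sqrt{n-N_k}).$$
Hence $S_k^2=O_P(\lambda H_k)$.

Given the parameter and the first $k-1$ stages, $S_k$ is normal with variance $n_k$. It follows that $n_k=O_P(S_k^2)=O_P(\lambda H_k)$. Since $H_{k-1}=H_k+n_k$ and $H_K=D$,

$$
H_{k-1}=O_P(\lambda H_k),\qquad H_k=O_P(\lambda^{K-k}D). \tag{A.14}
$$

In particular $n_K=O_P(D\lambda)$.

**Step 5: the middle stage.** Let $j$ be the first stage with $N_j\ge n/2$. As $K$ is fixed, the preceding bounds hold at this random index. Also $j\ge2$ with probability tending to one, because $n_1=O_P(D)$.

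We have $n\le2H_{j-1}=O_P(\lambda H_j)$ and $\sum_{i\le N_j}\epsilon_i=O_P(\sqrt n)$. Therefore

$$\beta^2N_j^2(t_j-d)^2\le2S_j^2+O_P(n)=O_P(\lambda H_j).$$

Combining this with (A.12)–(A.14),

$$
n^2=O_P(\lambda H_jM_{j-1})=O_P\big(\lambda\cdot\lambda^{K-j}D\cdot\lambda^{j-2}J\big)=O_P(\lambda^{K-1}JD).
$$

Both ends are nonrandom, so (ii) follows. ∎

### A.4 Proofs of the Theorems and the Corollary

For the upper bounds in Theorem 1, apply Proposition 2 with $\gamma=\gamma_2$, $\gamma_3$ and $\gamma_*$. These plans have at most two, three and four stages, the last because $\gamma_*>\gamma_4$. For Theorem 2, apply Proposition 1 with $\gamma=\gamma_K$.

Suppose that one of the asserted lower bounds, of order $n^\gamma$, fails. Then along a subsequence there are procedures with deficiency at most some $D=o(n^\gamma)$. We may enlarge $D$ so that $D\ge n^{\gamma/2}$. For intervals we may also require $D\ge\sqrt n$, since then $\gamma>1/2$.

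Now $\lambda^{K-1}JD=D^{2/\gamma_K}$ and $D\lambda=D^{1/\gamma_*}$. So Proposition 3 gives $D\ge cn^{\gamma_K}$ for a fixed number $K$ of stages, and $D\ge cn^{\gamma_*}$ for intervals under any plan. This is a contradiction. The Corollary follows in the same way from $n_1=O(D)$ and $n_K=O(D\lambda)$. ∎
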